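# THE CRITICAL STEP SIZE OF A SELF-ADAPTIVE HYBRID STEEPEST-DESCENT SCHEME IN $\ell^p$, $1<p<2$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Buong and Dang gave a self-adaptive scheme for variational inequalities with a boundedly Lipschitzian, strongly monotone mapping over the common fixed points of finitely many nonexpansive mappings in a Hilbert space. It converges for all steps $t_k\in(0,1)$ with $t_k\to0$ and $\sum t_k=\infty$, and they suggested extending it to Banach spaces. We study the extension in which the duality mapping replaces the inner product. Their theorem remains true in uniformly convex, 2-uniformly smooth spaces. It fails in $\ell^p$ for $1<p<2$, and we find the threshold with its exact constant $c_p$. The scheme converges if, in addition, $t_k\le c_pk^{1-2/p}$ for large $k$. It is unbounded for suitable data whenever $\liminf k^{2/p-1}t_k>c_p$. In $L^p[0,1]$ the critical exponent is the same, but the critical constant is strictly larger.

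*2020 Mathematics Subject Classification:* 47H06, 47H09, 47J25, 46B20

*Keywords and phrases:* Accretive mapping; common fixed points; self-adaptive step; sharp constant.

## 1. Introduction

Let $E$ be a real, uniformly convex and uniformly smooth Banach space with normalized duality mapping $j$. Let $T_i$, $i\in L=\{1,\dots,m\}$, be nonexpansive mappings on $E$ with $C=\cap_{i\in L}\mathrm{Fix}(T_i)\ne\emptyset$. For an $\eta$-strongly accretive mapping $F$ on $E$, the accretive variational inequality asks for a point

$$x_*\in C\ \text{ such that }\ \langle Fx_*,j(x_*-v)\rangle\le0\quad\forall v\in C.\tag{1}$$

In a Hilbert space, with one mapping $T$ and a Lipschitzian $F$, Yamada [14] solved (1) by the hybrid steepest-descent method $x^{k+1}=(I-t_k\mu F)Tx^k$. The basic requirement on its steps is

(t) $t_k\in(0,1)$, $t_k\to0$ and $\sum_kt_k=\infty$.

Two later developments concern us. The first carries the method to Banach spaces. Buong et al. [2] did this under (t) for a strongly accretive, strictly pseudocontractive $F$ (see also [4]). Such a mapping is Lipschitzian on the whole space. For accretive equations, step conditions that depend on the smoothness of the space appear already in Nevanlinna and Reich [8].

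The second development stays in Hilbert spaces and requires $F$ to be Lipschitzian only on bounded sets [6, 7]. Here Buong and Dang [3], modifying a method of He et al. [6], introduced the scheme

$$x^{k+1}=\mathcal L^k(I-t_k\mu_kF)x^k,\quad y^{k+1}=\mathcal L^ky^k,\quad\mu_k=\frac{\langle Fx^k-Fy^k,j(x^k-y^k)\rangle}{\|Fx^k-Fy^k\|^2},\tag{2}$$

with $j=I$, where $\mathcal L^k$ is a block-iterative sweep through the family $\{T_i\}$. They proved strong convergence under (t) alone. In [3, Remark 3.4] they proposed extending this result to problem (1).

In this paper, we show how far the extension is possible for (2). Condition (t) remains sufficient if $E$ is 2-uniformly smooth, and so in $L^p$ for $2\le p<\infty$. For $1<p<2$, put

$$a_p=\frac2p-1,\quad K_p=\max_{0\le\theta\le1}\big[(1-\theta)^p-\theta^p+p\theta^{p-1}\big],\quad c_p=\Big(\frac2{K_p}\Big)^{2/p}(2-p)^{-a_p}.\tag{3}$$

For steps satisfying (t), we prove the following.

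- In $\ell^p$, the scheme always converges if $t_k\le c_pk^{-a_p}$ for large $k$.
- If $\liminf k^{a_p}t_k>c_p$, one can choose the mappings, the relaxation parameters and the starting points so that $\|x^k\|\to\infty$. This happens already in the two-dimensional space $\ell^p_2$.
- In $L^p[0,1]$, the first statement holds with a constant strictly larger than $c_p$, and the second holds with another finite constant.

The threshold is caused by the weakened Lipschitz assumption, and it disappears for a globally Lipschitzian $F$. The difference between $\ell^p$ and $L^p[0,1]$ comes from a rigidity property: on $L^p[0,1]$, an accretive mapping that is bounded on the unit ball grows at most polynomially.

Section 2 collects the tools. Section 3 contains the convergence and divergence theorems. Section 4 applies them to power steps, characterizes 2-uniform smoothness by the boundedness of the scheme, and gives an explicit example with an open set of bad starting points.

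## 2. Preliminaries

The functional $jx$ is determined by $\langle x,jx\rangle=\|x\|^2=\|jx\|^2$. The mapping $j$ is uniformly continuous on bounded sets, and

$$\|x+y\|^2\le\|x\|^2+2\langle y,j(x+y)\rangle.\tag{4}$$

A mapping $F:E\to E$ is

- *$\eta$-strongly accretive*, where $\eta>0$, if $\langle Fx-Fy,j(x-y)\rangle\ge\eta\|x-y\|^2$ for all $x,y$;
- *accretive* if this holds with $\eta=0$;
- *boundedly Lipschitzian* if its restriction to every ball is Lipschitzian.

The space $E$ is *$p$-uniformly smooth* if its modulus of smoothness is $O(\tau^p)$. All measures below are $\sigma$-finite. In a sum $E_1\oplus_pE_2$, the functional $\|x\|^{p-2}jx$ is computed componentwise. Hence a direct sum of 1-strongly accretive mappings is 1-strongly accretive.

**Lemma 2.1** ([12]). *Let $1<p\le2$. The space $E$ is $p$-uniformly smooth if and only if, for some $K>0$,*

$$\|x+y\|^p\le\|x\|^p+p\|x\|^{p-2}\langle y,jx\rangle+K\|y\|^p\quad\forall x\ne0,\ y\in E.\tag{5}$$

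The constant for $L^p$ is also known [12]. We include the calculation because we need the maximizer.

**Lemma 2.2.** *Let $1<p<2$. Every space $L^p(\nu)$ satisfies* (5) *with $K=K_p$. The maximum in* (3) *is attained at some $\theta\in(0,1/2)$, and $K_p>2\theta^{p-1}$.*

*Proof.* By homogeneity and integration, (5) holds with $K=\sup_{\mathbb R}\varphi$, where
$$\varphi(u)=|1-u|^p-|u|^p+p|u|^{p-1}\operatorname{sgn}u.$$
Concavity of $u^{p-1}$ on $[0,\infty)$ shows that $\varphi$ increases on $(-\infty,0]$ and decreases on $[1,\infty)$. On $(0,1)$,
$$\varphi'(u)/p=(p-1)u^{p-2}-u^{p-1}-(1-u)^{p-1}.$$
This is positive near 0. For $u\ge1/2$ it is at most $(p-1)2^{2-p}-1\le(p-1)(3-p)-1<0$. So the supremum is attained at some $\theta\in(0,1/2)$. The equation $\varphi'(\theta)=0$ gives $K_p=\theta^{p-1}+(1-\theta)^{p-1}>2\theta^{p-1}$. □

**Lemma 2.3** ([9, 13]). *Let $T$ be nonexpansive on $E$ with $\mathrm{Fix}(T)\ne\emptyset$. There is a nonexpansive retraction $Q$ of $E$ onto $\mathrm{Fix}(T)$ such that*
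$$\limsup_k\langle u-Qu,j(v^k-Qu)\rangle\le0$$
*for each $u\in E$ and each bounded sequence with $\|v^k-Tv^k\|\to0$.*

Indeed, by [9], the points $u_\varepsilon=\varepsilon u+(1-\varepsilon)Tu_\varepsilon$ converge strongly as $\varepsilon\to0$, and their limit $Qu$ defines a nonexpansive retraction. Nonexpansiveness of $T$ gives
$$\varepsilon\langle u-u_\varepsilon,j(v^k-u_\varepsilon)\rangle\le\|v^k-Tv^k\|\,\|v^k-u_\varepsilon\|.$$
Now divide by $\varepsilon$, let $k\to\infty$, and then let $\varepsilon\to0$.

**Lemma 2.4** ([13]). *Let $u_k\ge0$ and $u_{k+1}\le(1-b_k)u_k+b_kd_k$ for large $k$, where $b_k\in(0,1)$, $\sum b_k=\infty$ and $\limsup d_k\le0$. Then $u_k\to0$.*

**Lemma 2.5** (Lyapunov; see [10, Theorem 5.5]). *If $\nu_1,\nu_2$ are finite atomless signed measures on the same $\sigma$-algebra, then the range of $(\nu_1,\nu_2)$ is convex.*

## 3. Main results

With $j$ in place of the inner product, the scheme of [3] reads as follows.

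**Step 1.** Fix an integer $s\ge1$, numbers $\omega>0$ and $0<\underline\alpha\le\overline\alpha<1$, and distinct points $x^0,x^1\in E$. Put $y^1=x^0$ and $k=1$.

**Step 2.** Choose $\alpha_k\in[\underline\alpha,\overline\alpha]$ and non-empty sets $L^{k,1},\dots,L^{k,s}$ that cover $L$. On each $L^{k,n}$ choose weights $\omega_i^{k,n}\ge\omega$ with sum 1. Put
$$\mathcal L^k=\mathcal T^k_s\cdots\mathcal T^k_1,\qquad\mathcal T^k_n=(1-\alpha_k)I+\alpha_k\sum_{i\in L^{k,n}}\omega^{k,n}_iT_i.$$

**Step 3.** Define $\mu_k$ by (2) if $x^k\ne y^k$, and put $\mu_k=\mu_{k-1}$ otherwise. Put $\gamma_k=t_k\mu_k$ and $z^k=x^k-\gamma_kFx^k$.

**Step 4.** Put $x^{k+1}=\mathcal L^kz^k$ and $y^{k+1}=\mathcal L^ky^k$. Increase $k$ by one and go to Step 2.

In the scheme, $F$ is always boundedly Lipschitzian and $\eta$-strongly accretive, and $C\ne\emptyset$. By the *data* we mean $F$, the family $\{T_i\}$ and all choices in Steps 1 and 2.

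Each $\mathcal L^k$ is nonexpansive and fixes $C$ pointwise, so $\{y^k\}$ is bounded. Also $0<\mu_k\le1/\eta$. We begin by reducing convergence to boundedness.

**Lemma 3.1.** *Let $E$ satisfy* (5). *Then* (1) *has a unique solution $x_*$. If* (t) *holds and $\{x^k\}$ is bounded, then $x^k\to x_*$ strongly.*

*Proof.* Suppose that $F$ is $l$-Lipschitzian on a ball and that $K\gamma^{p-1}l^p\le p\eta/2$. Then (5) gives, on that ball,

$$\|(I-\gamma F)x-(I-\gamma F)y\|\le(1-\gamma\eta/2)\|x-y\|.\tag{6}$$

By strict convexity, $T=m^{-1}\sum T_i$ has fixed point set $C$. Take $Q$ from Lemma 2.3 and $v\in C$. For small $\gamma>0$, the mapping $Q(I-\gamma F)$ is a contraction of the closed ball with centre $v$ and radius $2\|Fv\|/\eta$ into itself. Let $x_*$ be its fixed point. Lemma 2.3 with $u=x_*-\gamma Fx_*$ yields

$$\limsup_k\langle Fx_*,j(x_*-v^k)\rangle\le0\quad\text{if }\{v^k\}\text{ is bounded and }\|v^k-Tv^k\|\to0.\tag{7}$$

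Constant sequences show that $x_*$ solves (1). Uniqueness follows from strong accretivity.

Now let $l$ be a Lipschitz constant of $F$ on a ball containing $x_*$ and all $x^k,y^k$. Then $\mu_k\ge\eta/l^2$, so $\gamma_k\to0$ and $\sum\gamma_k=\infty$. Put
$$\delta_k=\langle Fx_*,j(x_*-z^k)\rangle,\qquad D_k=\|z^k-x_*\|^2-\|x^{k+1}-x_*\|^2\ge0.$$
By (4) and (6), for large $k$,
$$\|x^{k+1}-x_*\|^2\le(1-\gamma_k\eta/2)\|x^k-x_*\|^2+\gamma_k(2\delta_k-D_k/\gamma_k).$$
By Lemma 2.4, it suffices to prove that $\limsup\delta_k\le0$ along any subsequence on which $D_k<2\gamma_k\delta_k$. Along such a subsequence $D_k\to0$, since $\{\delta_k\}$ is bounded.

Let $z$ and $z'$ be the input and output of one block in the computation of $\mathcal L^kz^k$, and put $d=\|z-x_*\|$. No block increases the distance to $x_*$, so $d-\|z'-x_*\|\to0$. With $\omega'=\min\{1-\overline\alpha,\underline\alpha\omega\}$, every index $i$ of this block satisfies
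$$\|z'-x_*\|\le(1-2\omega')d+2\omega'\big\|\tfrac12(z+T_iz)-x_*\big\|.$$
Uniform convexity gives $\|z-T_iz\|\to0$, and hence $\|z-z'\|\to0$.

Since $s$ is fixed, all block inputs are within $o(1)$ of $z^k$. The blocks cover $L$, so $\|z^k-Tz^k\|\to0$ along the subsequence. Now (7) applies. □

Fix $R>0$ with $\|Fy^k\|\le\eta R$ for all $k$. Put $r_k=\|x^k-y^k\|$, $g^k=Fx^k-Fy^k$ and
$$\kappa_k=\frac{\langle g^k,j(x^k-y^k)\rangle}{\|g^k\|r_k}\in(0,1],\qquad\tau_k=t_k\kappa_k.$$
If $r_k=0$, put $\tau_k=0$.

**Lemma 3.2.** *Let $E$ satisfy* (5), *and let $t_k\in(0,1)$ be arbitrary. Then*

$$\|x^k-z^k\|\le\tau_kr_k+R,\qquad r_{k+1}\le2r_k+R,\tag{8}$$

$$r_{k+1}\le r_k\Big(1+\frac Kp\tau_k^p-\Big(1-\frac R{r_k}\Big)\frac{\tau_k^2}{t_k}\Big)\quad\text{if }r_k>0,\tag{9}$$

$$\eta r_k<\|F(y^k+x^k-z^k)\|\quad\text{if }r_{k+1}>r_k.\tag{10}$$

*Proof.* We have $\gamma_k\|g^k\|=\tau_kr_k$, $\gamma_k\eta\le1$ and $r_{k+1}\le\|z^k-y^k\|$. These give (8).

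Let $r_k>0$. By (5),
$$\|x^k-y^k-\gamma_kg^k\|\le r_k(1-p\tau_k\kappa_k+K\tau_k^p)^{1/p}\le r_k\Big(1-\frac{\tau_k^2}{t_k}+\frac Kp\tau_k^p\Big).$$
Strong accretivity gives $\kappa_k\|g^k\|\ge\eta r_k$, so $\gamma_k\eta\le\tau_k^2/t_k$. Thus $\gamma_k\|Fy^k\|\le R\tau_k^2/t_k$, and (9) follows.

Finally, let $r_{k+1}>r_k$ and $d=z^k-y^k$. Then $\|d\|>r_k$, and so
$$\gamma_k\langle Fx^k,jd\rangle=\langle x^k-y^k,jd\rangle-\|d\|^2<0.$$
The point $v=y^k+x^k-z^k$ satisfies $x^k-v=d$. Therefore
$$\eta\|d\|^2\le\langle Fx^k-Fv,jd\rangle<\|Fv\|\,\|d\|,$$
which proves (10). □

By (10), only a long step can move a distant iterate further out. Testing $F$ at a point displaced in the direction $Fx^k$ is a known device for monotone mappings; see, for example, [11, Lemma 3.1].

The next lemma bounds the right-hand side of (10) in the atomless case. It rests on the same geometry as the absence of norm-one projections onto hyperplanes of $L^p[0,1]$ [1, 5]. Another rigidity property, for locally compact accretive mappings, is studied in [15].

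**Lemma 3.3.** *Let $E=L^p(\nu)$, where $1<p<2$ and $\nu$ is atomless. There is $N=N(p)>1$ such that every accretive $F:E\to E$ that is bounded on the unit ball satisfies $\|Fx\|\le A(1+\|x\|)^N$ for some $A$ and all $x$.*

*Proof.* We first find $\delta=\delta(p)\in(0,1)$ such that, for any unit vectors $x,u$, some unit vector $h$ satisfies

$$\langle h,jx\rangle\ge\delta,\qquad\langle u,jh\rangle\le-\delta.\tag{11}$$

Put $\kappa=\langle u,jx\rangle$. In each case below we take $h=h_0/\|h_0\|$.

*Case 1.* $\kappa\le1/8$. Let $h_0=x/4-u$. Then $3/4\le\|h_0\|\le5/4$, $\langle h_0,jx\rangle\ge1/8$, and
$$\langle u,jh_0\rangle=\tfrac14\langle x,jh_0\rangle-\|h_0\|^2\le-\|h_0\|/2.$$

*Case 2.* $\kappa>1/8$. By Lemma 2.5, there is a set $S$ with
$$\int_S|x|^p\,d\nu=\frac13,\qquad\int_Su|x|^{p-1}\operatorname{sgn}x\,d\nu=\frac\kappa3.$$
Fix $Z$ with $2<Z<2^{1/(p-1)}$. Let $h_0=Zx$ on $S$ and $h_0=-x$ elsewhere. Then
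$$\|h_0\|^p=\frac{Z^p+2}3,\quad\langle h_0,jx\rangle=\frac{Z-2}3>0,\quad\|h_0\|^{p-2}\langle u,jh_0\rangle=\kappa\,\frac{Z^{p-1}-2}3<0.$$
This proves (11).

By (5) and (11), there are $\varepsilon>0$ and $\rho\in(0,1)$, depending only on $p$, with $\|x-\varepsilon h\|\le\rho$.

Now let $x\ne0$ be any point with $Fx\ne0$. Choose $h$ for the pair $x/\|x\|$, $Fx/\|Fx\|$, and put $x'=x-\varepsilon\|x\|h$. Then $\|x'\|\le\rho\|x\|$ and
$$0\le\langle Fx-Fx',jh\rangle\le-\delta\|Fx\|+\|Fx'\|.$$
So $M(r)=\sup_{\|x\|\le r}\|Fx\|$ satisfies $M(r)\le M(\rho r)/\delta$. Iterating proves the lemma with $N=\max\{2,\log\delta/\log\rho\}$. □

We can now prove the positive result.

**Theorem 3.4.** *Let $E$ be uniformly convex and satisfy* (5), *and let* (t) *hold. Then $x^k\to x_*$ strongly in each of the following cases:*

(i) *$p=2$;*

(ii) *$F$ is Lipschitzian on $E$;*

(iii) *$p<2$ and $\sum_kt_k^{p/(2-p)}<\infty$;*

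(iv) *$p<2$ and $t_k\le c_*k^{-a_p}$ for large $k$, where $c_*=(2/K)^{2/p}(2-p)^{-a_p}$;*

(v) *$E=L^p(\nu)$ with $p<2$ and $\nu$ atomless, and $t_k\le c_p'k^{-a_p}$ for large $k$, where $c_p'>c_p$ is a constant depending only on $p$.*

*Proof.* By Lemma 3.1, it suffices to bound $r_k$. Call $k$ *rising* if $r_{k+1}>r_k\ge2R$. At every other index, (8) gives $r_{k+1}\le\max\{r_k,5R\}$. By (8) again, it is enough to bound $r_k$ on the rising indices. By (9), each of them satisfies

$$\tau_k^{2-p}<2Kt_k/p.\tag{12}$$

In case (i), (12) fails for large $k$. The same is true in case (ii), since $\tau_k\ge t_k\eta/l$ for a global Lipschitz constant $l$.

Let $p<2$ and $q=p/(2-p)=1/a_p$. Differentiation gives

$$\max_{\tau\ge0}\Big(\frac Kp\tau^p-\frac{\tau^2}t\Big)=\frac1p\Big(\frac t{c_*}\Big)^q\qquad(t>0).\tag{13}$$

By (8), (9) and (13),
$$\max\{r_{k+1},5R\}\le\big(1+(2t_k/c_*)^q\big)\max\{r_k,5R\}.$$
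This settles (iii).

In case (iv), put $\lambda=1$. In case (v), take $K=K_p$, fix $\lambda$ with $1<\lambda<N/(N-1)$, and define $c_p'=\lambda^{a_p}c_p$. In both cases $(t_k/c_*)^q\le\lambda/k$ for large $k$.

If $k$ is large and $r_k\ge k^{1/p}$, then (9) and (13) give
$$r_{k+1}\le r_k\Big(1+\frac\lambda{pk}\big(1-Rk^{-1/p}\big)^{-q}\Big)=r_k\Big(1+\frac\lambda{pk}+O(k^{-1-1/p})\Big).$$
If $k$ is large and $r_k<k^{1/p}$, then $r_{k+1}\le3k^{1/p}$. Hence $u_k=\max\{3,r_kk^{-\lambda/p}\}$ satisfies $u_{k+1}\le(1+O(k^{-1-1/p}))u_k$. It follows that

$$r_k=O(k^{\lambda/p}).\tag{14}$$

At the rising indices, (12) and (14) give $\tau_k=O(k^{-1/p})=O(r_k^{-1/\lambda})$. By (8),
$$\|y^k+x^k-z^k\|=O\big(1+r_k^{1-1/\lambda}\big).$$

In case (iv) these points form a bounded set, so (10) bounds $r_k$. In case (v), (10) and Lemma 3.3 give $r_k=O\big(1+r_k^{N(1-1/\lambda)}\big)$. The exponent is less than 1, so $r_k$ is again bounded on the rising indices. □

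We turn to the lower bound. Let $1<p<2$, and let $E=L^p(\nu)$ have dimension at least two. Write $E=E_1\oplus_pE_2$ and choose unit vectors $e_i\in E_i$. We identify their span with $\ell^p_2$ and write $(\xi,\zeta)$ for $\xi e_1+\zeta e_2$.

With $\theta$ from Lemma 2.2, put
$$\varrho=\frac\theta{1-\theta}\in(0,1),\qquad\beta=\frac{K_p}{2\theta^{p-1}}-1>0,\qquad w_k=\theta\Big(\frac2{(2-p)K_pk}\Big)^{1/p}.$$
By (3),

$$(1+\beta)c_pk^{-a_p}w_k^{p-2}=\frac1\theta,\qquad\frac{(2-p)K_p}{2p\,\theta^p}\,w_k^p=\frac1{pk}.\tag{15}$$

For $x_i\in E_i$, define

$$T(x_1+x_2)=\big(\|x_1\|^p+(1-\varrho^p)\|x_2\|^p\big)^{1/p}e_1-\varrho x_2.\tag{16}$$

By Minkowski's inequality, $T$ is nonexpansive. It fixes 0 and preserves the norm.

We shall take $m=s=1$, $T_1=T$, $x^0=0$ and $F0=0$. Then $x_*=0$ and $y^k=0$ for all $k$, and the descent step depends only on the direction of $Fx^k$. Suppose that $x=\xi(1,w)$ with $\xi,w>0$, and that $Fx$ is a positive multiple of $u=(bw^{p-1},1)$, where $b\ge0$. Step 3 with parameter $t$ then produces $z=x-t\langle u,jx\rangle u/\|u\|^2$, that is,

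$$z=\xi\big(1-bw^{p-1}\tau,\ w-\tau\big),\qquad\tau=t(1+b)w^{p-1}\frac{(1+w^p)^{a_p}}{\|u\|^2}.\tag{17}$$

In the construction, this step overshoots the first axis and increases the norm. The mapping $T$ then brings the point back for the next overshoot.

**Lemma 3.5.** *Let $1<\lambda<\lambda'$. There are $k_0$ and $\overline\alpha<1$ with the following property. Let $k\ge k_0$, $\xi>0$, $b\in[0,\beta]$ and $t\in(0,1)$ satisfy*
$$(1+b)t\ge\lambda'(1+\beta)c_pk^{-a_p},$$
*and let $z$ be given by* (17) *with $w=w_k$. Then, for some $\alpha\in[1/2,\overline\alpha]$,*
$$(1-\alpha)z+\alpha Tz=\xi^+(1,w_{k+1}),\qquad\xi^+\ge(1+1/k)^{\lambda/p}\xi.$$

*Proof.* By homogeneity, assume $\xi=1$. All terms $o(1)$ refer to $k\to\infty$ and are uniform in $b$, $t$ and $\alpha$.

Since $w_k\to0$, we have $\tau=o(1)$. By (15) and (17), the ratio $\sigma=\tau/w_k$ satisfies

$$\sigma\ge(\lambda'-o(1))/\theta.\tag{18}$$

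In particular, $\sigma\ge\lambda/\theta$ for large $k$. For $\alpha\in[0,1]$, the coordinates of $(1-\alpha)z+\alpha Tz$ are
$$\xi(\alpha)=1-b\sigma w_k^p+(1+o(1))\frac\alpha p(1-\varrho^p)(\sigma-1)^pw_k^p,$$
$$\zeta(\alpha)=\Big(\frac\alpha{1-\theta}-1\Big)(\sigma-1)w_k.$$

Here $\xi(\alpha)=1+o(1)$, because $\sigma w_k=\tau$. Moreover, $\zeta(1-\theta)=0$ and $\zeta(1)=\varrho(\sigma-1)w_k\ge\lambda w_k$. So for large $k$ the equation $\zeta(\alpha)=w_{k+1}\xi(\alpha)$ has a root in $(1-\theta,1)$. It satisfies
$$\alpha=(1-\theta)\frac{\sigma+o(1)}{\sigma-1}\le\frac{(1-\theta)\lambda}{\lambda-\theta}+o(1).$$
The last fraction is less than 1, which provides $\overline\alpha$.

For this root, $\xi^+=\xi(\alpha)$ satisfies
$$\xi^+-1\ge\sigma w_k^p\Big[(1+o(1))\frac{(1-\theta)(1-\varrho^p)}p(\sigma-1)^{p-1}-\beta\Big].$$
Since $\sigma-1\ge1/\varrho$, the bracket is at least
$$\frac{(1-\theta)^p-\theta^p}{p\theta^{p-1}}-\beta-o(1)=\frac{(2-p)K_p}{2p\,\theta^{p-1}}-o(1).$$
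By (15) and (18), $\xi^+\ge1+(\lambda'-o(1))/(pk)$. This exceeds $(1+1/k)^{\lambda/p}$ for large $k$. □

**Theorem 3.6.** *Let $E=L^p(\nu)$ with $1<p<2$, and let $t_k\in(0,1)$. Suppose that either*

(a) *$\nu$ has at least two atoms and $\liminf k^{a_p}t_k>c_p$, or*

(b) *$\dim E\ge2$ and $\liminf k^{a_p}t_k>c_p'':=(p+1)(1+\beta)c_p$.*

*Then there are data with $m=s=1$ for which $\|x^k\|\to\infty$.*

*Proof.* We use $T$ from (16) and $x^0=0$. We first construct the orbit from a large index $k_0$ onward.

*Case* (a). Choose $1<\lambda<\lambda'$ and $k_0$ so that Lemma 3.5 applies with $t=t_k$ and $b=\beta$ for all $k\ge k_0$. Starting from $\xi_{k_0}=1$, we obtain parameters $\alpha_k\in[1/2,\overline\alpha]$ and points $x^k=(\xi_k,\zeta_k)$ with $\zeta_k=\xi_kw_k$. They satisfy
$$\xi_{k+1}\ge(1+1/k)^{\lambda/p}\xi_k,\qquad\zeta_{k+1}\ge(1+1/k)^{(\lambda-1)/p}\zeta_k.$$
Thus both coordinates increase strictly to infinity.

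Let $f_1,f_2$ be the odd, piecewise linear interpolants of the values
$$f_1(0)=f_2(0)=0,\qquad f_1(\xi_k)=A_k\beta w_k^{p-1},\qquad f_2(\zeta_k)=A_k\qquad(k\ge k_0).$$
Choose the numbers $A_k>0$ successively so large that all slopes are at least 1. Each bounded interval contains finitely many nodes, so $f_1$ and $f_2$ are boundedly Lipschitzian.

Take $e_1,e_2$ to be the normalized indicators of two atoms, so that $E=\ell^p_2\oplus_pE_0$. Let $F$ act as $(f_1,f_2)$ on $\ell^p_2$ and as the identity on $E_0$. Then $F$ is boundedly Lipschitzian and 1-strongly accretive. Since $Fx^k=A_k(\beta w_k^{p-1},1)$, the points $x^k$ follow the scheme for $k\ge k_0$.

*Case* (b). For $x_i\in E_i$, put
$$F(x_1+x_2)=x_1+(1+\|x_2\|)x_2.$$
The mapping $x\mapsto\|x\|x$ is accretive. Indeed, if $\|x\|\ge\|y\|$, write
$$\|x\|x-\|y\|y=\|x\|(x-y)+(\|x\|-\|y\|)y.$$
Its pairing with $j(x-y)$ is at least $(\|x\|-\|y\|)\|x-y\|^2\ge0$. So $F$ is 1-strongly accretive, and it is clearly boundedly Lipschitzian.

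At $\xi_k(1,w_k)$, the value of $F$ is a positive multiple of $(b_kw_k^{p-1},1)$, where
$$0<b_k=\frac1{w_k^p(1+\xi_kw_k)}\le\frac1{\xi_kw_k^{p+1}}.$$
Take $\lambda=p+1$. By the assumption, there are $\lambda'>\lambda$ and $k_0$ such that Lemma 3.5 applies with $t=t_k$ for all $k\ge k_0$ and all $b\in[0,\beta]$.

Start with $\xi_{k_0}=1/(\beta w_{k_0}^{p+1})$. Whenever $b_k\le\beta$, the lemma provides $\alpha_k$ with $\xi_{k+1}w_{k+1}^{p+1}\ge\xi_kw_k^{p+1}$. By induction, $b_k\le\beta$ for all $k\ge k_0$, and $\xi_k\to\infty$.

It remains, in both cases, to find $x^1$. Put $\alpha_k=1/3$ for $k<k_0$. The mapping $\frac23I+\frac13T$ sends the plane $\ell^p_2$ onto itself, because $x\mapsto\frac32v-\frac12Tx$ is a contraction for each $v$ in the plane.

On the plane, the descent step is $I-t_kG$, where
$$Gx=\frac{\langle Fx,jx\rangle}{\|Fx\|^2}Fx\quad(x\ne0),\qquad G0=0.$$
We have $\|Gx\|\le\|x\|$, and $G$ is continuous. For each $v$, the mapping $x\mapsto v+t_kGx$ sends the disc $\|x\|\le\|v\|/(1-t_k)$ into itself. By Brouwer's theorem, $I-t_kG$ is onto.

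Hence the first $k_0-1$ iterations form a continuous surjection of the plane that fixes 0. Any preimage $x^1$ of $x^{k_0}$ is nonzero and generates the required orbit. □

**Remark 3.7.** 1. In Theorem 3.6 the sweeps never increase $\|x^k\|$. All the growth is produced by the self-adaptive descent step.

2. At the critical steps $t_k=c_pk^{-a_p}$, estimate (9) alone still permits growth of order $k^{1/p}$. Convergence at this endpoint comes from (10).

## 4. Applications and an example

### 4.1 Power steps

Call a sequence satisfying (t) *admissible* for $E$ if the scheme converges strongly to $x_*$ for all data. Theorems 3.4 and 3.6 give the following.

**Corollary 4.1.** *Let $1<p<2$, $0<a\le1$ and $c>0$. Let $t_k\in(0,1)$ with $t_k=ck^{-a}$ for large $k$.*

(i) *For $\ell^p$, and for $\ell^p_n$ with $n\ge2$, the sequence is admissible if and only if either $a>a_p$, or $a=a_p$ and $c\le c_p$.*

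(ii) *For $L^p[0,1]$, it is admissible if $a>a_p$ and is not admissible if $a<a_p$. If $a=a_p$, it is admissible for $c\le c_p'$ and is not admissible for $c>c_p''$. Here $c_p<c_p'\le c_p''<\infty$.*

For example, $p=3/2$ gives $\theta=\sin^2(\pi/8)$ and $K_p=(1+1/\sqrt2)^{1/2}$. The critical steps in $\ell^{3/2}$ are therefore $c_{3/2}k^{-1/3}$, with $c_{3/2}\approx2.22$.

### 4.2 A characterization of 2-uniform smoothness

In a Hilbert space, the proof of [3, Lemma 3.1] bounds the iterates for all steps in $(0,1)$. We now identify the spaces in which such a statement holds for small steps.

**Proposition 4.2.** *A uniformly convex and uniformly smooth space $E$ is 2-uniformly smooth if and only if there is $\bar t\in(0,1)$ such that $\{x^k\}$ is bounded for all data and all steps $t_k\in(0,\bar t\,]$.*

*Proof.* If (5) holds with $p=2$ and all $t_k\le1/K$, then (12) shows that no index is rising. So the iterates are bounded.

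Conversely, let $\bar t$ have the stated property. We claim that

$$1-\langle e,ju\rangle\le\|u-e\|^2/\bar t\quad\text{for all unit vectors }u,e.\tag{19}$$

Suppose that (19) fails for some $u,e$. For $\varepsilon>0$, the mapping $F_\varepsilon x=(1+\varepsilon)x-\|x\|e$ is Lipschitzian and $\varepsilon$-strongly accretive. Take $m=s=1$, $T_1x=\|x\|u$, $x^0=0$ and $t_k=\bar t$.

For $\varepsilon=0$, the descent formula sends $u$ to $u+\gamma(e-u)$, where
$$\gamma=\bar t\,\frac{1-\langle e,ju\rangle}{\|u-e\|^2}>1.$$
By strict convexity, this point has norm greater than 1. By continuity and homogeneity, there are $\varepsilon>0$ and $\delta\in(0,1)$ such that, for $F=F_\varepsilon$,
$$\big\|x^k/\|x^k\|-u\big\|\le\delta\quad\Longrightarrow\quad\|z^k\|\ge(1+\delta)\|x^k\|.$$

Take $\alpha_k=1-\delta/4$. Then $\big\|x^{k+1}/\|z^k\|-u\big\|\le\delta/2$. So the direction of $x^{k+1}$ is again within $\delta$ of $u$, and
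$$\|x^{k+1}\|\ge(1-\delta/2)(1+\delta)\|x^k\|.$$
The orbit of $x^1=u$ is unbounded. This contradiction proves (19).

For $\|h\|\le1/2$, apply (19) with $e=(u+h)/\|u+h\|$. Since $\|u-e\|\le2\|h\|$, we get
$$\|u+h\|\le1+\langle h,ju\rangle+6\|h\|^2/\bar t.$$
Adding the same inequality for $-h$ proves 2-uniform smoothness. □

### 4.3 An explicit example

The data in Theorem 3.6 are fitted to the steps. For power steps below the critical exponent, one fixed problem suffices. In $\ell^p_2$ with $1<p<2$, take $m=s=1$ and
$$F(\xi,\zeta)=(\xi,\ \zeta+\zeta^3),\quad T_1x=(\|x\|,0),\quad\alpha_k=\tfrac13,\quad x^0=0,\quad t_k=(k+1)^{-a},$$
where $0<a<a_p$. We show that $\|x^k\|\to\infty$ for all $x^1$ in a non-empty open set.

Put $h_k=t_k^{1/(2-p)}$, and suppose that $x^k=\xi_k(1,\pm v_kh_k)$ with $\xi_k,v_k>0$. Up to reflection in the first axis, (17) applies with $w=v_kh_k$ and $b=b_k$, where $0<b_k\le\xi_k^{-2}w^{-2-p}$. Writing $\Delta_k=|(1+b_k)v_k^{p-1}-v_k|$, we obtain
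$$v_{k+1}=\tfrac23\Delta_k+o(1),\qquad\frac{\xi_{k+1}}{\xi_k}=1+h_k^p\Big(\frac{\Delta_k^p}{3p}-b_k(1+b_k)v_k^{2p-2}+o(1)\Big).$$
These expansions are uniform for $(v_k,b_k)$ in compact subsets of $(0,\infty)\times[0,\infty)$.

The function $v\mapsto\frac23|v^{p-1}-v|$ fixes $v_*=(2/5)^{1/(2-p)}$, and its derivative there is $(5p-7)/3\in(-1,1)$. Hence there are a compact interval $V\subset(0,\infty)$ centred at $v_*$, numbers $b_*,g>0$ and an index $k_0$ such that, for $k\ge k_0$,
$$v_k\in V,\ \ b_k\le b_*\quad\Longrightarrow\quad v_{k+1}\in V,\ \ \xi_{k+1}\ge(1+gh_k^p)\xi_k.$$

We have $kh_k^p\to\infty$ and $h_{k+1}/h_k=1-O(1/k)$. After enlarging $k_0$, each such step therefore increases $\xi_k^2h_k^{2+p}$. If $v_{k_0}$ is interior to $V$ and $\xi_{k_0}$ is large enough, induction gives $v_k\in V$ and $b_k\le b_*$ for all $k\ge k_0$. Since $h_k\to0$, it follows that $\xi_k\to\infty$.

These points $x^{k_0}$ form a non-empty open set. As in the proof of Theorem 3.6, the map $x^1\mapsto x^{k_0}$ is continuous and onto, so their preimage is also non-empty and open.

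## 5. Conclusion

The theorem of Buong and Dang extends without change to uniformly convex, 2-uniformly smooth spaces. In $\ell^p$ with $1<p<2$, their step rule needs a further restriction, and the critical steps are $c_pk^{1-2/p}$, with convergence at the endpoint. In $L^p[0,1]$ the exponent is the same and the critical constant is strictly larger. We have not determined that constant, and we have not classified all step sequences that oscillate across the threshold.
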